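\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dbar}{\bar{\Delta}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Regret Analysis of the Countable-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem in which arms are drawn from an infinite reservoir with a known number $K$ of types, whose means and proportions are unknown. Kalvit and Zeevi (2023) showed that two explore-then-commit policies have $\mathcal{O}(\log n)$ regret over $n$ plays. The first also has $\tilde{\mathcal{O}}(\sqrt n)$ worst-case regret when $K=2$, and the second has a leading term in which the proportions do not appear. We derive both theorems, for the same policies, from one elementary lemma. A single event of high probability rules out every wrong commitment, and it then remains to count exploration rounds up to a geometrically distributed epoch. The resulting bounds are sharper; in particular, the factor $K^3$ in the second theorem becomes $K$.
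\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} When a bandit problem has more arms than plays, the learner has to decide how many arms to try as well as which one to keep. The countable-armed bandit (CAB) isolates this difficulty. Arms come from a reservoir of $K$ types, and any finite selection may miss the best type. The learner knows $K$, however, and so has a certificate to look for: $K$ arms with different means must include an optimal one.

\textbf{The result in question.} The main result of \citet{kz23} is that this certificate can be found at logarithmic cost, without knowledge of the gaps or of the reservoir distribution. It consists of two upper bounds, one for each of the policies \texttt{ALG1}$(n)$ and \texttt{ALG2}$(n)$, which are proved separately. The first proof estimates the tail of the epoch of commitment, the chance of exhausting the budget, and two kinds of misidentification. The second solves a stochastic recursion for the regret and then estimates five conditional quantities involving two competing stopping times.

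\textbf{Contributions.} We give shorter proofs of both bounds, with no change to the policies or the assumptions.

\textbf{(i) One lemma for correctness.} An observed difference that exceeds its error has the sign of the true difference. This fact and one union bound deal with all wrong commitments of both policies (Lemma~\ref{lem:main}).

\textbf{(ii) Counting in place of recursion.} We never study the distribution of the time of commitment. For each policy we name an epoch that the policy cannot get past and whose index has an explicit geometric law (Theorems~\ref{thm:one} and~\ref{thm:two}). For \texttt{ALG1}$(n)$ this epoch is determined by the types alone.

\textbf{(iii) Sharper statements.} The factor $K^3$ for \texttt{ALG2}$(n)$ improves to $K$. We also give a short proof, valid for every $K$, of the survival estimate that accompanies that bound (Proposition~\ref{prop:gamma}).

\textbf{Extant literature.} Bandits with a reservoir of arms go back to \citet{berry}. The CAB model is due to \citet{kz20}, who treat $K=2$. \citet{deheide} allow arbitrary inferior arms but need the proportion of optimal ones. The Gaussian perturbation in \texttt{ALG2}$(n)$, with its survival estimate for $K=2$, also appears in \citet{kz22}. We know of no shorter proof of the two bounds than the original one.

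Our tools are standard. Drawing all rewards in advance and arguing on a ``clean event'' are textbook devices \citep{slivkins,ls}, and the summation in Appendix~\ref{app:two} is the usual proof of Wald's identity. A geometric count of epochs was used by \citet{kz20} for a policy that knows a lower bound on the gap. From \citet{kz23} we keep three ideas: splitting the schedule at epoch $\log^2(4/\delta)$, the tail sum showing that tied arms are discarded quickly, and the use of a large Gaussian as a head start. No result of these papers is assumed.

\textbf{Outline of the paper.} \S\ref{sec:model} sets up the model, and \S\ref{sec:policies} states the lemma, the policies and their guarantees. Complete proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

There are $K\ge2$ types with means $\mu_1>\dots>\mu_K$. New arms are i.i.d.\ draws from the reservoir, and each has type $i$ with probability $\alpha_i>0$. Given the arms drawn, all rewards are independent, lie in $[0,1]$, and have the mean of their arm's type. The learner knows $K$ and the horizon $n\ge K$, and observes only rewards. At each time she plays an old arm or a new one. If $\mathcal{T}_t$ is the type played at time $t$, the pseudo-regret is $R_n:=\sum_{t=1}^n(\mu_1-\mu_{\mathcal{T}_t})$, and its expectation is the expected cumulative regret. Put
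\[
\Dbar:=\mu_1-\mu_K,\qquad \delta:=\min_{i<j}(\mu_i-\mu_j),\qquad p:=K!\prod_{i=1}^K\alpha_i .
\]
A set of $K$ arms is \emph{heterogeneous} if it contains every type. For $K$ new arms this has probability $p$, and $p\le K!/K^K\le 1/K$ by the AM--GM inequality.

\textbf{Epochs and rounds.} In epoch $k$, both policies query a \emph{consideration set} $\cA_k$ of $K$ new arms, labeled $1,\dots,K$. They play it in \emph{rounds} consisting of one play per arm. The epoch ends when the policy discards $\cA_k$ or commits for good to its \emph{leader}, the arm with the largest total reward. The horizon has room for $h:=\lfloor n/K\rfloor$ rounds. If there is no commitment by then, the current epoch is cut short and the remaining $n-Kh<K$ plays may be arbitrary. This covers the budget bookkeeping in the original pseudocode. Let $H\le h$ be the total number of rounds played.

We draw all sets $\cA_1,\cA_2,\dots$ and their infinite reward sequences $(X^k_{a,j})_{j\ge1}$ in advance, whether or not they are used. For $a,b\in\cA_k$, let $d^k_{ab}$ be the mean of arm $a$ minus that of arm $b$, and define
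\[
S^k_{ab}(m):=\sum_{j=1}^m\bigl(X^k_{a,j}-X^k_{b,j}\bigr),\qquad
D_k(m):=\min_{a<b}\bigl|S^k_{ab}(m)\bigr|,\qquad
w(m):=2\sqrt{m\log n}.
\]

\textbf{Tail bounds.} Given the arms, $S^k_{ab}(m)$ is a sum of $2m$ independent variables, each confined to an interval of length $1$. The inequality of \citet{hoeffding} therefore gives, for either sign and all $t\ge0$,
\begin{equation}\label{eq:hoeff}
\P\Bigl(\pm\bigl(S^k_{ab}(m)-m\,d^k_{ab}\bigr)\ge t\Bigr)\le e^{-t^2/m},
\end{equation}
conditionally on the arms and hence also unconditionally. The right tail $\bar\Phi$ of the standard Gaussian satisfies $\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$.

\section{Regret of gap and reservoir adaptive policies}\label{sec:policies}

\subsection{A common principle: Separation certifies optimality}

The following lemma reduces the regret of either policy to a count of rounds. It is proved in Appendix~\ref{app:lemma}.

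\begin{lemma}[Reduction to exploration time]\label{lem:main}
Consider a policy of the above form that commits after $m$ rounds of epoch $k$ only if $D_k(m)\ge w(m)$. There is an event $\cE$ such that:
\begin{enumerate}
\item[(a)] $\E R_n\le K\Dbar\,\bigl(1+\E[H\mathbf{1}_{\cE}]\bigr)$;
\item[(b)] on $\cE$, if $k,m\le h$ and $\cA_k$ is heterogeneous, then $D_k(m)>m\delta-w(m)$.
\end{enumerate}
\end{lemma}

\subsection{Explore-then-commit with a fixed schedule}

\begin{algorithm}[H]
\caption{\texttt{ALG1}$(n)$ of \citet{kz23}}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Query $\cA_k$ and play it for $m_k:=\lceil e^{2\sqrt k}\log n\rceil$ rounds.
\State If $D_k(m_k)\ge r_k:=2m_ke^{-\sqrt k}$, commit to the leader; otherwise discard $\cA_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound for \texttt{ALG1}$(n)$]\label{thm:one}
Let $c(p):=\sum_{j\ge1}je^{2\sqrt j}(1-p)^{j-1}<\infty$. For every $n\ge K$,
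\[
\E R_n\le\frac{64\,c(p)\,\Dbar\log n}{\delta^2}\log^2\Bigl(\frac4\delta\Bigr)+K\Dbar .
\]
\end{theorem}

\textbf{Remarks.} The proof is in Appendix~\ref{app:one}. \textbf{(i)} The theorem stated by \citet{kz23} has the larger constant $512e^2c(3p/4)$ in place of $64c(p)$, and $2K\Dbar$ in place of $K\Dbar$. It thus follows exactly as stated, without the extra factor $K$ that appears at the end of their proof. \textbf{(ii)} When $K=2$ we have $\Dbar=\delta$. If $\delta\le n^{-1/2}$, then $R_n\le\delta n\le\sqrt n$. Otherwise the theorem gives $\E R_n\le64c(p)\sqrt n\,\log n\,\log^2(4\sqrt n)+2$. This is their $\tilde{\mathcal{O}}(\sqrt n)$ bound, uniform in the gap.

\subsection{Explore-then-commit with sequential testing}

The second policy takes an integer burn-in $1\le s\le n/K$, which may depend on $n$. It uses independent standard Gaussians $Z^k_{ab}$, one for each pair $a<b$ in each set $\cA_k$. These too are drawn in advance, independently of the arms and rewards.

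\begin{algorithm}[H]
\caption{\texttt{ALG2}$(n)$ of \citet{kz23}}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Query $\cA_k$ and play it for $s$ rounds.
\For{$m=s,s+1,\dots$}
\State If $|Z^k_{ab}+S^k_{ab}(m)|<4\sqrt{m\log m}$ for some $a<b$, discard $\cA_k$ and end the epoch.
\State Otherwise, if $D_k(m)\ge4\sqrt{m\log n}$, commit to the leader.
\State Otherwise, play one more round.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau_k$ be the first $m\ge s$ at which the condition in step~4 holds along the infinite reward sequences of $\cA_k$, with $\tau_k=\infty$ if there is none. As in \citet{kz23}, define the survival probability
\[
\gamma(s):=\P(\tau_1=\infty\mid\cA_1\text{ is heterogeneous}).
\]

\begin{proposition}[Survival of heterogeneous sets]\label{prop:gamma}
The function $\gamma$ is non-decreasing and tends to $1$ as $s\to\infty$. Moreover, $\gamma(1)>\bar\Phi(T)/2$, where $T:=(64/\delta^2)\log^2(64/\delta^2)$.
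\end{proposition}

\begin{theorem}[Regret bound for \texttt{ALG2}$(n)$]\label{thm:two}
For every $n\ge K$ and every integer $1\le s\le n/K$,
\[
\E R_n\le\frac{K\Dbar}{\gamma(s)}\left(\frac{36\log n}{\delta^2}+\frac{s+3}{p}\right).
\]
\end{theorem}

\textbf{Remarks.} The proofs are in Appendices~\ref{app:gamma} and~\ref{app:two}. \textbf{(i)} The original bound is $CK^3\Dbar\,\gamma(s)^{-1}(\delta^{-2}\log n+s/p)$ for an absolute constant $C$. Since $s+3\le4s$, it follows with $C=36$ and with $K$ in place of $K^3$. There is no conflict with the $\Omega(K\log K)$ lower bound of \citet{kz23}, because $1/p\ge K$. \textbf{(ii)} Their explicit survival constant is $\beta_{\delta,K}=\bar\Phi(T_0+4\sqrt{T_0\log T_0})/2$ for a certain $T_0\ge T$, so Proposition~\ref{prop:gamma} yields $\gamma(1)>\beta_{\delta,K}$. This is the inequality asserted in their proposition; their theorem abbreviates it to an equality. Their argument for it conditions on a single Gaussian, which suffices for $K=2$. Ours accounts for all $\binom K2$ of them.

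\section{Concluding remarks and open problems}

The two policies commit correctly for the same reason, and their analyses differ only in the cost of the epochs that precede a good consideration set. We have not revisited the lower bounds of \citet{kz23} or their UCB-based policies, which never commit and so fall outside Lemma~\ref{lem:main}. The argument also leaves open the best dependence on the gaps and on $(\alpha_i)$ when $K>2$.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

Let $\cE$ be the event that
\[
\bigl|S^k_{ab}(m)-m\,d^k_{ab}\bigr|<w(m)\qquad\text{for all }1\le k,m\le h\text{ and all }a<b .
\]
By \eqref{eq:hoeff} and a union bound, $\P(\cE^c)\le h^2\binom K2\cdot2n^{-4}\le n^{-2}$. Part (b) is the triangle inequality, since $|d^k_{ab}|\ge\delta$ in a heterogeneous set.

Suppose that $\cE$ holds and the policy commits after $m$ rounds of epoch $k$. Each $S^k_{ab}(m)$ has absolute value at least $w(m)$ and differs from $m\,d^k_{ab}$ by less than $w(m)$. So each $d^k_{ab}$ is nonzero and has the sign of $S^k_{ab}(m)$. Hence all $K$ types are present and the leader has the largest mean, that is, the leader is optimal.

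On $\cE$, regret therefore accrues only in the $H$ rounds and in at most $K-1$ leftover plays, so $R_n\le\Dbar(KH+K-1)$. The event $\cE^c$ contributes at most $\Dbar n\cdot n^{-2}\le\Dbar$ to $\E R_n$. This proves (a). \hfill$\square$

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Since $m_k\ge e^{2\sqrt k}\log n$, we have $r_k\ge w(m_k)$, and Lemma~\ref{lem:main} applies. Put $L:=\log(4/\delta)>1$, and let $J$ be the first index $k\ge L^2$ for which $\cA_k$ is heterogeneous. Then $J=\lceil L^2\rceil-1+G\le L^2+G$, where $\P(G=j)=p(1-p)^{j-1}$ for $j\ge1$.

On $\cE$, the policy does not get past epoch $J$. Indeed, $J\ge L^2$ gives $m_J\delta\ge2r_J$. So if this epoch is completed within the horizon, Lemma~\ref{lem:main}(b) gives $D_J(m_J)>m_J\delta-w(m_J)\ge r_J$, and the policy commits.

Now $J\le2L^2G$, $m_J\le2e^{2\sqrt J}\log n$, and $\sqrt J\le L+\sqrt G$. As $e^{2L}=16/\delta^2$, we get on $\cE$
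\[
H\le J\,m_J\le\frac{64L^2\log n}{\delta^2}\,Ge^{2\sqrt G}.
\]
Finally, $\E[Ge^{2\sqrt G}]=p\,c(p)\le c(p)/K$, and Lemma~\ref{lem:main}(a) gives the theorem. \hfill$\square$

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

Condition on a heterogeneous $\cA_1$ and drop the superscript. Because the Gaussians are symmetric, we may label the arms in decreasing order of mean, so that $d_{ab}\ge\delta$ for $a<b$. Raising $s$ removes tests, so $\gamma$ is non-decreasing. By the strong law for bounded independent variables, $S_{ab}(m)/m\to d_{ab}>0$ almost surely. The condition in step~4 thus holds for only finitely many $m$, and $\gamma(s)\to1$.

For the explicit bound, put $x:=64/\delta^2\ge64$, $z:=\delta T/2\ge2$ and $g_m:=(m\delta+z)/2$. Then
\begin{equation}\label{eq:g}
\frac{g_m^2}{m}\ge\frac{\delta^2(m+T)}4=16\Bigl(\frac mx+\log^2x\Bigr)\ge16\log\max(m,x),
\end{equation}
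using $m/x\ge\log(m/x)$ and $\log^2x\ge\log x$. Consider the independent events
\[
A:=\{S_{ab}(m)\ge m\delta-g_m\text{ for all }m\ge1,\ a<b\},\qquad
B:=\{Z_{ab}\ge z\text{ for all }a<b\}.
\]
On $A\cap B$ we have $Z_{ab}+S_{ab}(m)\ge g_m\ge4\sqrt{m\log m}$ for all $m$ and all pairs, so the set is never discarded.

There are $\binom K2\le(K-1)^2\le\delta^{-2}$ pairs, because $(K-1)\delta\le1$. By \eqref{eq:hoeff} and \eqref{eq:g}, $\P(A^c)\le\delta^{-2}\sum_{m\ge1}(mx)^{-8}<1/2$. Integrating the Gaussian density over $[z,z+1]$ gives $\bar\Phi(z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}\ge e^{-2z^2}$. Hence $\P(B)\ge e^{-2z^2/\delta^2}=e^{-T^2/2}\ge\bar\Phi(T)$, and $\gamma(1)>\bar\Phi(T)/2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

The commitment threshold is $2w(m)$, so Lemma~\ref{lem:main} applies.

\textbf{The length of one epoch.} Let $M:=\max\bigl(s,\lceil36\delta^{-2}\log n\rceil\bigr)\le s+36\delta^{-2}\log n$. Then $M\delta\ge3w(M)$. By Lemma~\ref{lem:main}(b), on $\cE$ a heterogeneous set that reaches round $M$ has $D_k(M)>2w(M)$, so its epoch ends there. Thus on $\cE$, epoch $k$ lasts at most $Y_k$ rounds, where $Y_k:=M$ if $\cA_k$ is heterogeneous and $Y_k:=\tau_k$ otherwise.

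Given a set that is not heterogeneous, fix a pair $a<b$ with $d^k_{ab}=0$. If $\tau_k>m\ge\max(s,2)$, then $|Z^k_{ab}|$ or $|S^k_{ab}(m)|$ is at least $2\sqrt{m\log m}$. By the two tail bounds of \S\ref{sec:model}, this has probability at most $2m^{-2m}+2m^{-4}\le4m^{-4}$. The conditional mean of $\tau_k$ is therefore at most $s+1+\sum_{m\ge2}4m^{-4}\le s+2$, and
\[
\E Y_k\le pM+(1-p)(s+2)\le\frac{36\,p\log n}{\delta^2}+s+2 .
\]

\textbf{Putting the epochs together.} Let $J$ be the first $k$ for which $\cA_k$ is heterogeneous and $\tau_k=\infty$. It is geometric with parameter $p\gamma(s)>0$. The set $\cA_J$ cannot be discarded, so $H\le\sum_{k\le J}Y_k$ on $\cE$. The event $\{J\ge k\}$ depends only on the arms, rewards and Gaussians of the first $k-1$ sets, so it is independent of $Y_k$. Hence
\[
\E[H\mathbf{1}_{\cE}]\le\sum_{k\ge1}\P(J\ge k)\,\E Y_k
\le\frac1{\gamma(s)}\left(\frac{36\log n}{\delta^2}+\frac{s+2}{p}\right).
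\]
Since $1\le1/(p\gamma(s))$, Lemma~\ref{lem:main}(a) gives the theorem. \hfill$\square$

\end{document}
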